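# A half-basis threshold for non-revisiting double and multiple pivots

Claude

*Autonomous unpublished manuscript*

**Abstract** A double pivot exchanges at most two basic variables, yet it can bypass arbitrarily many classic pivots. This paper asks whether such pivots, or wider ones, restore the non-revisiting property that classic pivots lack: can an optimal basis always be reached so that no variable enters the basis and later leaves? For nondegenerate linear programs with $r\ge2$ constraints and a finite optimum, multiple pivots on at most $k$ variables always allow this if and only if $k\ge\lfloor r/2\rfloor$. In particular, the double pivot simplex method can be forced to revisit, under every choice of entering variables, as soon as $r\ge6$. The loss can also be linear in $r$. For $r\ge2k+24$, there is a bounded nondegenerate linear program on which every route to the optimum through feasible bases, with at most $k$ exchanges per step, makes at least $r+\lfloor(r-2k)/6\rfloor-3$ exchanges, even if the objective may decrease.

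**Keywords** Linear programming · Simplex method · Double pivots · Multiple pivots · Non-revisiting paths · Hirsch conjecture

**Mathematics Subject Classification** 90C05 · 90C49 · 52B05

## 1 Introduction

The simplex method (Dantzig 1951) solves a linear program by exchanging one basic variable at a time. Part of this work may be undone when a variable enters the basis and later leaves it. This paper calls such an event a *retraction*. On a problem with $r$ constraints, a run without retractions makes at most $r$ exchanges. Wolfe and Klee conjectured that any two vertices of a polytope are joined by a path of this kind (Klee 1966). Their non-revisiting conjecture is equivalent to the Hirsch conjecture (Klee and Walkup 1967; Kim and Santos 2010).

The conjecture fails for classic pivots. Klee and Walkup (1967) found an unbounded counterexample with $r=4$. Todd (1980) turned it into a bounded counterexample for paths that improve the objective. Santos (2012) settled the bounded case without an objective, and Matschke et al. (2015) reduced his example to $r=20$, where the Hirsch bound is exceeded by a factor of $21/20$. Short routes do exist if one gives up feasibility (Forsgren and Wang 2019) or allows circuit steps through nonvertices (Natura 2026).

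Vitor and Easton (2018) relax the classic pivot while keeping feasible bases. Their double pivot simplex method (DPSM) selects two nonbasic variables and moves to the optimum of the resulting subproblem. They also describe multiple pivots on larger sets, and Yang (2019) analyzes another rule for selecting the pair. A single double pivot can cross a polygon with any number of edges, and so it can skip the very bases at which classic pivots go wrong. Indeed, the examples of Klee, Walkup and Todd need no retraction once two variables may be exchanged together. Neither do products of these examples, which can be solved one factor at a time.

How wide must pivots be before retractions can always be avoided? I have not found this question in the literature. For nondegenerate problems with a finite optimum, this paper shows that the answer is exactly $\lfloor r/2\rfloor$.

- Three multiple pivots of width at most $\lfloor r/2\rfloor$ always suffice and make no retraction (Theorem 1). This is an existence result and does not provide an efficient rule.
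- Every smaller width fails (Theorem 2). The example is unbounded, but it can be made bounded if the objective is not allowed to decrease (Corollary 1).
- If $r\ge2k+24$, width $k$ forces at least $\lfloor(r-2k)/6\rfloor-3$ retractions on some bounded problem, even if the objective is ignored (Theorem 3).

Thus the theorems of Klee and Walkup, Todd, and Santos, which concern width 1, persist up to width $r/2-O(1)$ and no further.

Several ingredients come from those papers. The four-row system in Sect. 4.1 is an example of the Klee–Walkup type, with coefficients chosen for the present purpose. The cyclic conflict in Lemma 1 is the mechanism behind their example and the incidence patterns of Santos (2012) and Matschke et al. (2015). Corollary 1 uses Todd's idea of a projective transformation, and the duplication of columns in Sect. 5 is the wedge of Klee and Walkup. The new ingredients are groups of rows that a narrow pivot cannot jump across, and a way of bounding many synchronized unbounded systems with a single constraint.

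Section 2 fixes the terminology. Section 3 proves the upper bound, and Sect. 4 proves the matching lower bound. Section 5 constructs bounded problems with many retractions. Section 6 concludes and lists open questions.

## 2 Pivot sequences and background information

A standard linear program (SLP) is to maximize $z=c^Tw$ subject to $Aw=b$ and $w\ge0$, where $A$ has $r$ rows and rank $r$. A basis $B$ is a set of $r$ variables whose columns form a nonsingular matrix $A_B$. It is feasible if $A_B^{-1}b\ge0$, and $z(B)$ is the value of its basic solution. An SLP is *nondegenerate* if $A_B^{-1}b>0$ for every feasible basis, and *bounded* if its feasible region is bounded. A nonbasic variable is *improving* if its reduced cost shows that raising it increases $z$.

Following Vitor and Easton (2018), a *multiple pivot* from $B$ selects a set $Q$ of nonbasic variables, at least one of them improving. It then moves to an optimal basis of the SLP restricted to $B\cup Q$. Any optimal basis of this subproblem may be chosen. The *width* of the pivot is $|Q|$. Classic pivots have width 1. DPSM uses two improving variables whenever two exist, and a classic pivot otherwise.

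The lower bounds apply to more general moves. A *$k$-sequence* is a sequence $B_0,\dots,B_f$ of feasible bases with $|B_i\setminus B_{i-1}|\le k$ for all $i$. Multiple pivots of width at most $k$ generate $k$-sequences, whatever rule selects $Q$.

Each element of $B_i\setminus B_{i-1}$ counts as one *exchange*. The exchange is a *retraction* if that variable is absent from some later basis. Geometrically, the sequence departs from a facet and returns to it. The exchanges that are not retractions are the final entries of variables in $B_f$. Hence a sequence without retractions has at most $r$ exchanges, and

$$B_0\cap B_f=\emptyset\quad\Longrightarrow\quad\#\text{exchanges}=r+\#\text{retractions}.\tag{1}$$

Both lower bounds detect retractions through the next lemma.

**Lemma 1** *Let $B_0,\dots,B_f$ be bases, and let $x_1,x_2,y_1,y_2$ be variables with $y_1,y_2\notin B_0$ and $x_1,x_2\notin B_f$. Suppose that for some $g<h$ and some $i,j\in\{1,2\}$,*

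$$x_i\notin B_g,\quad y_i\in B_g,\qquad x_j\in B_h,\quad y_{3-j}\notin B_h.$$

*Then one of these four variables is retracted.*

*Proof* If $j=i$, then $x_i$ is absent from $B_g$, present in $B_h$ and absent from $B_f$. If $j\ne i$, then $3-j=i$, so $y_i$ is absent from $B_0$, present in $B_g$ and absent from $B_h$. □

The constructions below may be degenerate. A standard perturbation removes this feature.

**Lemma 2** *For every SLP, there are vectors $b'$ arbitrarily close to $b$ such that:*

(i) *$b'$ is not in the span of any $r-1$ columns of $A$, so the SLP with right-hand side $b'$ is nondegenerate;*

(ii) *every basis that is feasible for $b'$ is feasible for $b$;*

(iii) *every basis with $A_B^{-1}b>0$ is feasible for $b'$.*

*Proof* Condition (i) excludes finitely many proper subspaces. If $b'$ is close enough to $b$, then the nonzero entries of the finitely many vectors $A_B^{-1}b$ keep their signs, which gives (ii) and (iii). □

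Consequently, every $k$-sequence of the perturbed problem is a $k$-sequence of the original problem. The perturbation changes neither the reduced costs nor the boundedness of a nonempty feasible region.

## 3 Pivots that replace half of the basis

Throughout this section, the SLP is nondegenerate and has an optimal basis $B^*$. Fix a feasible basis $B_0$ and consider only feasible bases contained in $B_0\cup B^*$. The *level* of such a basis $B$ is $|B\setminus B_0|$.

**Lemma 3** *Let $B$ maximize $z$ among the bases of level at most $j$. If $B$ is not optimal, then it has level exactly $j$. Moreover, some classic pivot from $B$ enters a variable of $B^*\setminus B_0$, removes a variable of $B_0$, and increases $z$.*

*Proof* Assume $z(B)<z(B^*)$. Expressing $z(B^*)-z(B)$ through the reduced costs at $B$ shows that some variable of $B^*\setminus B$ is improving. The problem is nondegenerate and has a finite optimum, so a classic pivot on this variable gives a basis $B'\subseteq B_0\cup B^*$ with $z(B')>z(B)$.

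By the choice of $B$, the level of $B'$ is at least $j+1$. A classic pivot raises the level by at most one. Therefore $B$ has level $j$, the entering variable is outside $B_0$, and the leaving variable is in $B_0$. □

**Theorem 1** *Consider a nondegenerate SLP with $r\ge2$ constraints and a finite optimum. From any feasible basis, there is a sequence of at most three multiple pivots of width at most $\lfloor r/2\rfloor$ that reaches an optimal basis without a retraction. Two pivots suffice if $r$ is even.*

*Proof* Assume $B_0$ is not optimal and put $k=\lfloor r/2\rfloor$. Let $B_1$ maximize $z$ among the bases of level at most $k$, and let $Q=B_1\setminus B_0$. Lemma 3 with $j=0$ gives $z(B_1)>z(B_0)$, so $Q$ contains an improving variable. Every feasible basis in $B_0\cup Q$ has level at most $k$. Thus $B_1$ has the optimal value for this subproblem, and by nondegeneracy it is an optimal basis of the subproblem. The move from $B_0$ to $B_1$ is therefore a multiple pivot of width at most $k$.

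Stop if $B_1$ is optimal. Otherwise, $B_1$ has level $k$ by Lemma 3. If $r$ is even, put $B_2=B_1$. If $r$ is odd, obtain $B_2$ from $B_1$ by the classic pivot of Lemma 3. In both cases $B_2$ has level $r-k$, so $|B^*\setminus B_2|\le k$. Unless $B_2$ is optimal, the set $B^*\setminus B_2$ contains an improving variable, and a multiple pivot on this set reaches $B^*$.

Every variable that enters on the way to $B_2$ belongs to $B^*\setminus B_0$, and no variable of this set ever leaves. Variables that enter in the last pivot cannot be retracted. □

The proof uses $B^*$ to choose the pivots. It also uses sets $Q$ that may contain nonimproving variables, which multiple pivots permit but DPSM does not.

## 4 Narrower pivots and the exact threshold

This section builds an SLP in which every possible first step conflicts with every possible last step. Four rows create the conflict, and the remaining rows keep a pivot of width $k$ from jumping past it.

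### 4.1 A four-row system

Consider the following equations in nonnegative variables:

$$\begin{aligned}
x_1&=1-7y_1-4y_2+5y_3\\
x_2&=1-4y_1-7y_2+5y_4\\
x_3&=2-13y_1-11y_2+7y_3+4y_4\\
x_4&=2-11y_1-13y_2+4y_3+7y_4.
\end{aligned}\tag{2}$$

Direct substitution shows that they are equivalent to

$$\begin{aligned}
y_2&=1-7x_1-4x_2+5x_3\\
y_1&=1-4x_1-7x_2+5x_4\\
y_4&=2-13x_1-11x_2+7x_3+4x_4\\
y_3&=2-11x_1-13x_2+4x_3+7x_4.
\end{aligned}$$

The system is thus invariant under the *mirror substitution*, which replaces each $y_i$ by $x_i$ and replaces $(x_1,x_2,x_3,x_4)$ by $(y_2,y_1,y_4,y_3)$. Write $X=x_1+x_2$ and $Y=y_1+y_2$.

**Lemma 4** *Every nonnegative solution of (2) satisfies the following:*

(i) *if $Y\le3/20$, then $x_3>0$, $x_4>0$ and $X\ge7/20$;*

(ii) *if $Y\le3/20$ and $x_i=0$ for some $i\in\{1,2\}$, then $y_i>0$;*

(iii) *if at most one of $y_1,\dots,y_4$ is positive, then $Y\le1/7$.*

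*Proof* Statement (i) follows from $x_3,x_4\ge2-13Y$ and $X\ge2-11Y$. If $x_i=0$, then $1\le3y_i+4Y\le3y_i+3/5$, which proves (ii). For (iii), either $Y=0$, or $Y=y_i$ for some $i\in\{1,2\}$ and $0\le x_i=1-7Y$. □

### 4.2 The lower bound

Let $k\ge1$ and $r\ge2k+2$. Choose $p,q\ge k-1$ with $p+q=r-4$, and add to (2) the rows

$$u_j-v_j=3-20Y\quad(1\le j\le p),\qquad u'_j-v'_j=20X-3\quad(1\le j\le q),\tag{3}$$

where all new variables are nonnegative. The result has $r$ rows and $2r$ variables.

Let $B_0$ consist of all $x_i,u_j,u'_j$, and let $B^*$ consist of all $y_i,v_j,v'_j$. These are disjoint bases with positive basic variables, since $(X,Y)=(2,0)$ at $B_0$ and $(X,Y)=(0,2)$ at $B^*$. The objective is to maximize the negative of the sum of the variables in $B_0$. Therefore $B^*$ is the unique optimal basis.

The mirror substitution extends to (3) by interchanging $u_j$ with $v'_j$, $v_j$ with $u'_j$, and $p$ with $q$. It interchanges $B_0$ and $B^*$.

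**Lemma 5** *Let $B$ be a feasible basis of (2)–(3).*

(i) *If $1\le|B\setminus B_0|\le k$, then $x_i\notin B$ and $y_i\in B$ for some $i\in\{1,2\}$.*

(ii) *If $1\le|B\setminus B^*|\le k$, then $y_{3-j}\notin B$ and $x_j\in B$ for some $j\in\{1,2\}$.*

*Proof* By the mirror substitution, it suffices to prove (i). Evaluate all variables at the basic solution of $B$.

Assume $Y>3/20$. Then every $v_j$ is positive, which accounts for at least $k-1$ elements of $B\setminus B_0$. Hence at most one $y$ variable is basic, and Lemma 4(iii) gives $Y\le1/7$, a contradiction. Thus $Y\le3/20$.

If $x_1$ or $x_2$ is nonbasic, then Lemma 4(ii) proves the claim. So assume that both are basic. By Lemma 4(i), the variables $x_3$, $x_4$ and all $u'_j$ are positive, and hence basic. This leaves $p$ places in $B$.

Call one of the first $p$ rows of (3) *empty* if neither its $u_j$ nor its $v_j$ is basic. Two empty rows would be equal rows of $A_B$, so at most one row is empty. There are two cases.

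- No row is empty. Then the $p$ remaining places are filled by variables $u_j$ or $v_j$, so no $y$ variable is basic. Thus $Y=0$, every $u_j$ is positive, and $B=B_0$. This contradicts $|B\setminus B_0|\ge1$.
- One row is empty. This row gives $Y=3/20$. The other rows fill at least $p-1$ places, so at most one $y$ variable is basic. This contradicts Lemma 4(iii). □

**Theorem 2** *Let $k\ge1$ and $r\ge2k+2$. There is a nondegenerate SLP with $r$ constraints and $2r$ variables, a feasible basis $B_0$, and a unique optimal basis $B^*$, such that every $k$-sequence from $B_0$ to $B^*$ has a retraction.*

*Proof* Take any $k$-sequence from $B_0$ to $B^*$ in (2)–(3). Let $B_g$ be its first basis different from $B_0$, and let $B_h$ be its last basis different from $B^*$. Then

$$|B_g\setminus B_0|\le k<r-k\le|B_h\setminus B_0|.$$

In particular, $B_g\ne B^*$ and $B_g\ne B_h$, so $g<h$. Lemma 5(i) applies to $B_g$, and Lemma 5(ii) applies to $B_h$. Lemma 1 now yields a retraction. Finally, perturb the right-hand side by Lemma 2. □

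The feasible region in Theorem 2 is unbounded. For methods that respect the objective, it can be made bounded without adding a row.

**Corollary 1** *Let $k\ge1$ and $r\ge2k+2$. There is a bounded nondegenerate SLP with $r$ constraints and $2r$ variables, a feasible basis $B_0$, and a unique optimal basis $B^*$, such that every $k$-sequence from $B_0$ to $B^*$ with nondecreasing objective values has a retraction.*

*Proof* Let $Aw=b$, $w\ge0$ be the perturbed system of Theorem 2. Let $\gamma$ have entries $K$ on $B_0$ and $1$ on $B^*$. The variables of $B^*$ are affine functions of those of $B_0$. Hence, for large $K>0$, the basic solution of $B^*$ is the unique feasible minimizer of $\gamma^Tw$.

Choose an $(r-1)\times r$ matrix $D$ whose kernel is spanned by $b$, and a vector $e$ with $e^Tb=1$. Consider the SLP

$$\text{maximize }\lambda(w)=e^TAw\quad\text{subject to}\quad DAw=0,\quad\gamma^Tw=1,\quad w\ge0.$$

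It is bounded because $\gamma>0$, and its feasible points satisfy $Aw=\lambda(w)b$. The map $w\mapsto w/\gamma^Tw$ is a support-preserving bijection from the old feasible region onto the new feasible points with $\lambda>0$. The image of $w$ has objective value $1/\gamma^Tw$.

Let $B$ be $B_0$ or $B^*$. The kernel of $DA_B$ is spanned by the positive vector $A_B^{-1}b$, which is not orthogonal to $\gamma_B$. So $B$ is a basis of the new SLP, with positive basic variables and $\lambda>0$. Moreover, the solution of $B^*$ is the unique optimum, so all nonbasic reduced costs at $B^*$ are strictly unfavorable.

Conversely, let $B$ be a feasible basis of the new SLP with $\lambda>0$. Then $b$ is a nonnegative combination of the columns of $A_B$. By Lemma 2(i), these columns are independent, so $B$ is a feasible basis of the old SLP.

Apply Lemma 2 to the new SLP. For a sufficiently small perturbation, every basis that had $\lambda\le0$ is still worse than $B_0$. A $k$-sequence from $B_0$ with nondecreasing objective is therefore a $k$-sequence of the old SLP, and Theorem 2 applies. □

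The condition on the objective cannot simply be dropped, because the bounded Hirsch conjecture holds for $r=4$ (Klee and Walkup 1967).

Since $k<\lfloor r/2\rfloor$ is equivalent to $r\ge2k+2$, the results so far determine the threshold.

**Corollary 2** *Let $r\ge2$ and $k\ge1$. Multiple pivots of width at most $k$ can solve every nondegenerate SLP with $r$ constraints and a finite optimum, from every feasible basis and without a retraction, if and only if $k\ge\lfloor r/2\rfloor$. The same threshold holds within the class of bounded nondegenerate SLPs.* □

*Example 1* For double pivots, take $k=2$ and $p=q=1$. The SLP consists of (2) and the rows $u-v=3-20Y$ and $u'-v'=20X-3$. Table 1 lists all feasible bases that are one or two exchanges away from $B_0$ or from $B^*$.

**Table 1** Possible first and last intermediate bases in Example 1

| Added to $B_0$ | Removed from $B_0$ | Added to $B^*$ | Removed from $B^*$ |
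|---|---|---|---|
| $y_1$ | $x_1$ | $x_1$ | $y_2$ |
| $y_1,y_2$ | $x_1,u$ | $x_1,x_2$ | $y_2,v'$ |
| $y_1,y_3$ | $x_1,u$ | $x_1,x_3$ | $y_2,v'$ |
| $y_2$ | $x_2$ | $x_2$ | $y_1$ |
| $y_1,y_2$ | $x_2,u$ | $x_1,x_2$ | $y_1,v'$ |
| $y_2,y_4$ | $x_2,u$ | $x_2,x_4$ | $y_1,v'$ |

Suppose the first iteration reaches a basis in the upper left of the table. Then $x_1$ has left and $y_1$ has entered. A last intermediate basis in the upper right contains $x_1$, which must have entered again and must still leave. One in the lower right lacks $y_1$, which must have left. The lower left is symmetric. Hence DPSM makes a retraction no matter which pairs it selects.

Three exchanges per step remove the obstruction. The basis with $y_1=3/25$, $y_2=1/25$, $v=1/5$, $x_2=6/25$, $x_4=4/25$ and $u'=9/5$ is feasible and lies three exchanges from each of $B_0$ and $B^*$.

## 5 Bounded linear programs with many retractions

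Theorem 2 forces one retraction and needs either an unbounded region or a condition on the objective. This section removes both limitations when $r-2k$ is large enough. The construction runs many copies of a small system on a common parameter $t$.

### 5.1 The construction

A *block* has four nonnegative variables $x_1,x_2,y_1,y_2$ and six constraints:

$$y_1+y_2\ge t-1,\tag{4}$$
$$x_1+x_2\ge4-t,\tag{5}$$
$$x_j+5y_j\ge11-4t\quad(j=1,2),\tag{6}$$
$$5x_j+y_{3-j}\ge4t-9\quad(j=1,2).\tag{7}$$

Including nonnegativity, a block has ten inequalities. They are invariant under replacing $t$ by $5-t$, $y_j$ by $x_j$, and $x_j$ by $y_{3-j}$.

**Lemma 6** *Consider a feasible point of a block.*

(i) *If $t=2$, then any four tight inequalities include $x_i\ge0$ for some $i$, and $y_i>0$ for this $i$.*

(ii) *If $t=3$, then any four tight inequalities include $y_{3-j}\ge0$ for some $j$, and $x_j>0$ for this $j$.*

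*Proof* By the invariance, it suffices to prove (i). At $t=2$, the right-hand sides of (4)–(7) are $1,2,3,-1$, so (7) is never tight. The claim is that at most three of the six inequalities (4), (5), (6), $y_1\ge0$ and $y_2\ge0$ are tight.

Assume $y_1,y_2>0$. If (4), (5) and both inequalities (6) were tight, then $x_1+x_2+5(y_1+y_2)$ would equal both $7$ and $6$, which is impossible.

Assume $y_1=0$. Then $y_2\ge1$ and $x_1\ge3$. Hence $y_2\ge0$, inequality (5), and inequality (6) with $j=2$ are all strict, which leaves three candidates. The case $y_2=0$ is symmetric.

Thus any four tight inequalities include some $x_i\ge0$, and (6) then gives $y_i\ge3/5$. □

Let $r\ge2k+24$ and put

$$m=\lfloor(r-2k)/6\rfloor-1,\qquad p=k+2,\qquad q=r-6m-p-2.$$

Then $m\ge3$ and $q\ge k+2$. Take $m$ blocks with separate variables and a common variable $t\ge0$. Add nonnegative variables $s_1,\dots,s_p,s'_1,\dots,s'_q$ and the constraints

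$$s_j\ge t-2\quad(1\le j\le p),\qquad s'_j\ge t-3\quad(1\le j\le q),\tag{8}$$
$$t\le5,\qquad\text{the sum of all variables other than }t\text{ is at most }22r.\tag{9}$$

This bounded system has $6m+p+q+2=r$ constraints in $d=1+4m+p+q$ variables. Introduce slack variables to put it in standard form. Call an inequality *nonbasic* if its slack is nonbasic, where the slack of a nonnegativity constraint is the variable itself. At every basis, the $d$ nonbasic inequalities are tight and linearly independent.

Two bases serve as the endpoints.

- At $B_0$, the nonbasic inequalities are $t\ge0$, all $y_j\ge0$, all inequalities (6), and all $s_j,s'_j\ge0$. Here $t=0$ and every $x_j$ equals $11$.
- At $B^*$, the nonbasic inequalities are $t\le5$, all $x_j\ge0$, all inequalities (7), and all inequalities (8). Here $t=5$, every $y_j$ equals $11$, $s_j=3$ and $s'_j=2$.

All other inequalities are strict at these points, so both bases have positive basic variables. No inequality is nonbasic at both.

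### 5.2 Counting the retractions

Divide the variables other than $t$ and the slacks into *groups*. Each block is a group with its ten inequalities. Each $s_j$ or $s'_j$ is a group with its nonnegativity constraint and its inequality in (8). A group is *deficient* at a basis if it has fewer nonbasic inequalities than variables.

**Lemma 7** *At most one group is deficient at any basis.*

*Proof* A deficient group has a nonzero direction, supported on its own variables, that keeps its nonbasic inequalities tight. This direction does not change $t$ or affect the inequalities of any other group.

Assume two groups are deficient. Their directions are independent, so some nonzero combination also preserves the sum in (9). This combination keeps all $d$ nonbasic inequalities tight, contradicting their linear independence. □

**Lemma 8** *Every $k$-sequence from $B_0$ to $B^*$ contains a basis with $t=2$ and a later basis with $t=3$.*

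*Proof* Let $B'$ be the first basis with $t\ge2$, and let $B$ be its predecessor. Since $t<2$ at $B$, every inequality $s_j\ge t-2$ is strict there. By Lemma 7, at least $p-1=k+1$ of the variables $s_j$ are nonbasic at $B$.

If $t>2$ at $B'$, then every $s_j$ is positive at $B'$, and so $|B'\setminus B|\ge k+1$. This is impossible, and therefore $t=2$ at $B'$. The same argument with the variables $s'_j$ shows that the first basis with $t\ge3$ has $t=3$. This basis comes after $B'$. □

**Theorem 3** *Let $k\ge1$ and $r\ge2k+24$. There is a bounded nondegenerate SLP with $r$ constraints and $2r$ variables, a feasible basis, and a unique optimal basis, such that every $k$-sequence from the former to the latter makes at least*

$$r+\left\lfloor\frac{r-2k}{6}\right\rfloor-3$$

*exchanges. At least $\lfloor(r-2k)/6\rfloor-3$ of these are retractions.*

*Proof* Consider first the system of Sect. 5.1 and any $k$-sequence from $B_0$ to $B^*$. Lemma 8 gives $g<h$ with $t=2$ at $B_g$ and $t=3$ at $B_h$. By Lemma 7, at least $m-2$ blocks are deficient at neither basis.

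Fix such a block. It has at least four nonbasic inequalities at each of $B_g$ and $B_h$. By Lemma 6, there are $i,j\in\{1,2\}$ with $x_i\notin B_g$, $y_i\in B_g$, $y_{3-j}\notin B_h$ and $x_j\in B_h$. Also, $y_1,y_2\notin B_0$ and $x_1,x_2\notin B^*$. By Lemma 1, one of the block's four variables is retracted. Thus the sequence has at least $m-2$ retractions of block variables.

Next, duplicate the column of every variable in $B_0\cap B^*$. Keep the originals in $B_0$ and use the copies in $B^*$. The two bases become disjoint and together contain all $2r$ variables. The problem remains bounded, because a variable and its copy sum to a feasible value of the old variable.

No basis contains both a variable and its copy. Replacing copies by originals therefore maps each $k$-sequence of the new system to a $k$-sequence of the old one. The block variables are not duplicated, since each is nonbasic at $B_0$ or at $B^*$. Hence every $k$-sequence between the new bases still has at least $m-2$ retractions, and by (1) it has at least $r+m-2$ exchanges.

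Finally, maximize the negative of the sum of the variables in $B_0$, which makes $B^*$ the unique optimal basis, and apply Lemma 2. □

The cases $k=2$ and $k=1$ give the following bounds.

**Corollary 3** (i) *For every $r\ge28$, there is a bounded nondegenerate SLP with $r$ constraints and a starting basis from which DPSM needs at least $7r/12-3$ iterations, under every choice of entering variables.*

(ii) *For every $r\ge26$, there is a simple $r$-dimensional polytope with $2r$ facets and diameter at least $7r/6-5$.*

*Proof* For $k=2$, Theorem 3 gives at least $7r/6-9/2$ exchanges, and each iteration makes at most two. For $k=1$, it gives at least $7r/6-25/6$ exchanges. The feasible region is then a simple polytope of dimension $r$ whose edge paths are 1-sequences. Each of the $2r$ variables is nonbasic at one of the two endpoints and so defines a facet. □

Statement (ii) is a by-product of the construction. Its factor $7/6$ exceeds the factor $21/20$ of Matschke et al. (2015), and its proof does not use Santos's strong $d$-step theorem or any computer calculation.

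## 6 Conclusions and future research

This paper determines how wide a pivot must be to restore the non-revisiting property. For nondegenerate linear programs with a finite optimum, width $\lfloor r/2\rfloor$ always suffices, and no smaller width does. For bounded problems with the objective ignored, the threshold lies between $\lfloor r/2\rfloor-11$ and $\lfloor r/2\rfloor$. Here the upper bound follows from Theorem 1, since any feasible basis of a nondegenerate SLP is the unique optimal basis for some objective. When the width is at most a fixed fraction of $r$ below one half, a number of retractions linear in $r$ can be unavoidable.

Three questions remain. The first is the exact threshold for bounded problems without an objective. The second concerns widths just below the threshold. Theorem 3 forces a number of retractions proportional to $r-2k$, and it is open whether width $\lfloor r/2\rfloor-1$ can already force linearly many.

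The third question drops the ban on retractions and limits the number of iterations instead. Counting exchanges shows that three pivots need width at least $r/3$ in the worst case. Theorem 3 raises this to $7r/20-O(1)$, while Theorem 1 shows that $\lfloor r/2\rfloor$ is enough. The correct fraction is unknown.
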